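# LIPSCHITZ STABILITY UNDER LOCALIZED PERTURBATIONS IN PARABOLIC OPTIMAL CONTROL: WHEN IS COERCIVITY NECESSARY?

Claude

*Autonomous unpublished manuscript*

**Abstract** Box-constrained optimal control problems for semilinear parabolic equations are studied under the strengthened Legendre–Clebsch condition. The parameter enters the cost functional and the state equation only on a given open part of the space-time cylinder or of its lateral boundary. If the projection of this set onto the time axis is dense, the existence of a Lipschitz branch of local solutions is shown to imply the strong coercivity condition. In particular, an arbitrarily small boundary patch, perturbed during the whole process, decides Lipschitz stability under all bounded additive perturbations. Neither strict complementarity nor uniqueness of solutions is assumed. For the Laplacian, the density condition is sharp: for every time interval there is a problem which violates coercivity, but is Lipschitz stable under all bounded additive perturbations vanishing on that interval.

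## 1 Introduction

Second order conditions for problems with inequality constraints come in two strengths. Coercivity on the critical *cone* gives local optimality. Lipschitz dependence on parameters is usually obtained, following Robinson [19], from coercivity on a *subspace*, in which all weakly active constraints are disregarded. The second condition can be strictly stronger, and one would like to know when it is really needed.

For semilinear parabolic equations, Malanowski and Tröltzsch [15] proved that the subspace condition, denoted by **(AC)**, is sufficient for Lipschitz stability in $L^\infty$. Adapting an argument of Dontchev and Malanowski [7], they also proved it necessary when the parameter can produce *every* bounded residual in the optimality system. Their proof moves the control away from its bounds on the weakly active set and absorbs the resulting residuals into the parameter.

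The later characterizations of full stability for elliptic problems, by Mordukhovich and Nghia [16] and by Qui and Wachsmuth [17], likewise allow an arbitrary linear perturbation in the control. Further sufficient conditions for parabolic problems can be found in [4, 5, 13]. We know of no earlier necessity theorem for these problems with perturbations of prescribed small support.

We ask *where* the parameter has to act in order that **(AC)** remain necessary. Suppose, for instance, that it acts only on a small piece of the boundary. Then no residual can be absorbed inside the domain. A density argument is not available either, since the induced variations of the state and adjoint state solve a homogeneous parabolic system there.

We show that, under the strengthened Legendre–Clebsch condition, only the *times* at which the parameter acts are relevant. If the cost and the state equation can both be perturbed on an open set with dense time projection, then any Lipschitz branch of local solutions forces **(AC)**. The main step shows that such perturbations can release almost all weakly active constraints at once. It combines the duality between unique continuation and Runge approximation [14] with a fixed point argument of the kind used in approximate controllability [8]. The approximation is carried out on a nowhere dense set of times of almost full measure.

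For the Laplacian we show that this necessity fails as soon as one time interval is left unperturbed, even if all other perturbations, including those of the initial state, are admitted. For this purpose we extend the theorem of Donnelly and Fefferman [6] on the sign distribution of eigenfunctions to solutions of the Neumann heat equation in a Euclidean domain.

Section 2 contains the assumptions and the known results. Two consequences of Lipschitz continuity are derived in Section 3, and Section 4 treats the linearized optimality system. Necessity of coercivity is proved in Section 5, and sharpness in Section 6.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with boundary $\Gamma$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Let $Ay=-\sum D_j(a_{ij}D_iy)$, with conormal derivative $\partial_\nu$. The parameter space $H$ consists of all $h=(h^1,\dots,h^5)$ with $h^1,h^3,h^4\in L^\infty(Q)$ and $h^2,h^5\in L^\infty(\Sigma)$. Consider the problem

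$(\mathrm P_h)$ Minimize
$$J_h(u)=\int_Q\big(\psi(x,t,y,u)+h^1y+h^3u\big)\,dxdt+\int_\Sigma h^2y\,dSdt$$
subject to $r^a\le u\le r^b$ and
$$y_t+Ay+a(x,t,y,u)=h^4\ \text{ in }Q,\qquad \partial_\nu y+b(x,t,y)=h^5\ \text{ on }\Sigma,\qquad y(0)=\chi. \tag{2.1}$$

Up to signs, this is the strong dependence on the parameter used in [15]. Local solutions are understood in the sense of $L^\infty(Q)$. We assume:

**(A1)** $\Gamma$ is of class $C^{2,\epsilon}$ and $a_{ij}=a_{ji}\in C^{1,\epsilon}(\bar\Omega)$ for some $\epsilon>0$. The operator $A$ is uniformly elliptic.

**(A2)** The functions $a,b,\psi$ are measurable in $(x,t)$ and of class $C^2$ in the other variables. Together with their derivatives up to order two, they are bounded and Lipschitz continuous on bounded sets of $(y,u)$, uniformly in $(x,t)$. For bounded $u$, the derivatives $a_y,b_y$ are bounded from below.

**(A3)** $\chi\in C(\bar\Omega)$, $r^a,r^b\in L^\infty(Q)$, and $\operatorname{ess\,inf}(r^b-r^a)>0$.

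**(A4)** $u_0$ is a local solution of $(\mathrm P_0)$.

We use the following standard facts [3, 18, 20]. Linear problems of the type (2.1), with bounded lower order coefficients, have solution operators which are bounded from $L^2(Q)\times L^2(\Sigma)$ into
$$W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)'),$$
and from $L^\infty(Q)\times L^\infty(\Sigma)$ into $C(\bar Q)$. They depend continuously on these coefficients in $L^\infty$. The space $W(0,T)$ embeds continuously into $C([0,T];L^2(\Omega))$, and compactly into $L^2(Q)$.

Let $\mathcal H=\psi-pa$ be the Hamiltonian. The adjoint state $p$ is given by
$$-p_t+Ap=\mathcal H_y+h^1,\qquad \partial_\nu p+b_yp=h^2,\qquad p(T)=0 .$$
By the implicit function theorem, $y$ and $p$ are $C^1$ functions of $(u,h)\in L^\infty(Q)\times H$, with values in $W(0,T)\cap C(\bar Q)$. Hence the gradient of $J_h$,
$$g(u,h)=\mathcal H_u(y,u,p)+h^3\in L^\infty(Q),$$
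is of class $C^1$. Every local solution is *stationary*, that is,
$$g(u,h)\,(r-u)\ge0\quad\text{for all } r\in[r^a,r^b],\ \text{ a.e. in }Q. \tag{2.2}$$

The derivative $(z,q)$ of $(y,p)$ in a direction $(v,k)$ solves
$$\begin{aligned}
z_t+Az+a_yz&=-a_uv+k^4, & \partial_\nu z+b_yz&=k^5, & z(0)&=0,\\
-q_t+Aq+a_yq&=\mathcal H_{yy}z+\mathcal H_{uy}v+k^1, & \partial_\nu q+b_yq&=-p\,b_{yy}z+k^2, & q(T)&=0 .
\end{aligned}\tag{2.3}$$
We denote the solution by $(z_v,q_v)$ if $k=0$, and by $(z^k,q^k)$ if $v=0$. For $v,w\in L^2(Q)$, Green's formula gives
$$\begin{aligned}
\mathcal B(v,w)&:=\int_Q(\mathcal H_{uu}v+\mathcal H_{uy}z_v-a_uq_v)\,w\\
&=\int_Q\big(\mathcal H_{uu}vw+\mathcal H_{uy}(z_vw+z_wv)+\mathcal H_{yy}z_vz_w\big)-\int_\Sigma p\,b_{yy}z_vz_w ,
\end{aligned}\tag{2.4}$$
$$\Lambda(k,w):=\int_Q(\mathcal H_{uy}z^k-a_uq^k)\,w=\int_Q(k^1z_w+k^4q_w)+\int_\Sigma(k^2z_w+k^5q_w). \tag{2.5}$$
Thus $\mathcal B$ is the Hessian of $J_h$, and for $k^3=0$
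$$\int_Q Dg(u,h)(v,k)\,w=\mathcal B(v,w)+\Lambda(k,w). \tag{2.6}$$

Unless a subscript $h$ is attached, all coefficients and forms are from now on evaluated at $(u_0,0)$. Functions in $L^2(S)$, $S\subset Q$, are extended by zero. Put
$$E^\alpha=\{|g(u_0,0)|\le\alpha\},\qquad E=E^0,\qquad F=\{r^a<u_0<r^b\}\subset E,\qquad B=E\setminus F .$$
The set $B$ is the *weakly active set*. The two second order conditions used below are:

**(L)** (*Legendre–Clebsch*) There are $\alpha_0,m>0$ such that $\mathcal H_{uu}\ge m$ a.e. on $E^{\alpha_0}$.

**(AC)** (*Coercivity*) There are $\alpha,\gamma>0$ such that $\mathcal B(v,v)\ge\gamma\|v\|_2^2$ for all $v\in L^2(E^\alpha)$.

Condition **(L)** is automatic if $a$ is affine in $u$ and $\psi_{uu}\ge m$, as in problems with a Tikhonov term. The following result is contained in Theorem 6.5 of [15].

THEOREM **2.1** *Under (A1)–(A4), condition* **(AC)** *is equivalent to*

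**(LC)** *for all $h$ near $0$ in $H$, problem $(\mathrm P_h)$ has a unique local solution in a fixed $L^\infty$-neighborhood of $u_0$, and this solution is Lipschitz continuous in $h$ with values in $L^\infty(Q)$.* ◇

We now restrict the parameter. Let $O_Q\subset Q$ be open and $O_\Sigma\subset\Sigma$ relatively open. One of them may be empty. Put $O=O_Q\cup O_\Sigma$ and
$$\mathcal D=\{h\in H\mid h^1,h^4\in C_c^\infty(O_Q),\ \ h^2,h^5\in C_c^\infty(O_\Sigma),\ \ h^3=0\}.$$
Smooth functions on $\Sigma$ are restrictions of smooth functions on $\mathbb R^{N+1}$. We give $\mathcal D$ any norm $\|\cdot\|_{\mathcal D}\ge\|\cdot\|_H$, however strong. Our stability property and our geometric condition are:

**(LB)** (*Lipschitz branch*) There are $\rho,\ell>0$ and local solutions $u_h$ of $(\mathrm P_h)$, defined for $h\in\mathcal D$ with $\|h\|_{\mathcal D}<\rho$ and equal to $u_0$ for $h=0$, such that
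$$\|u_{h'}-u_{h''}\|_\infty\le\ell\,\|h'-h''\|_{\mathcal D}.$$

**(TD)** (*Time density*) The open set $\mathcal I=\{t\mid (x,t)\in O\text{ for some }x\}$ is dense in $(0,T)$.

For example, **(TD)** holds for $O=\Gamma_0\times(0,T)$, with any nonempty relatively open $\Gamma_0\subset\Gamma$.

## 3 Two consequences of Lipschitz continuity

In Sections 3 and 4 we assume (A1)–(A4), **(L)** and **(LB)**. Put $g_h=g(u_h,h)$ and $F_h=\{r^a<u_h<r^b\}$. As $h\to0$, the coefficients in (2.3) converge uniformly. Therefore
$$\mathcal B_h\to\mathcal B,\qquad \Lambda_h(k,\cdot)\to\Lambda(k,\cdot) \tag{3.1}$$
in the norms of forms on $L^2(Q)$. We decrease $\rho$ so that the forms $\mathcal B_h$ are uniformly bounded.

LEMMA **3.1** *There is $M>0$ such that, for $\|h\|_{\mathcal D}<\rho$, $k\in\mathcal D$ and $w\in L^2(F_h)$,*
$$\mathcal B_h(w,w)\ge0,\qquad \Lambda_h(k,w)^2\le M\,\|k\|_{\mathcal D}^2\,\mathcal B_h(w,w). \tag{3.2}$$ ◇

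**Proof** Let $C_h$ be the cone of all $v\in L^2(Q)$ such that $v=0$ where $g_h\ne0$, $v\ge0$ where $u_h=r^a$, and $v\le0$ where $u_h=r^b$. Given $v\in C_h$, replace it by zero where $|v|>n$ or $0<\min\{u_h-r^a,r^b-u_h\}<1/n$. The result is a bounded feasible direction in which the first derivative of $J_h$ vanishes. By local optimality and passage to the limit,
$$\mathcal B_h(v,v)\ge0\quad\text{for } v\in C_h . \tag{3.3}$$
Since $L^2(F_h)\subset C_h$, the first inequality in (3.2) follows.

The quotients $v_s=(u_{h+sk}-u_h)/s$ satisfy $\|v_s\|_\infty\le\ell\|k\|_{\mathcal D}$. Let $v$ be a weak\* limit along a sequence $s\downarrow0$. It obeys the sign conditions of $C_h$. Both $u_{h+sk}\to u_h$ and $g_{h+sk}\to g_h$ hold uniformly. Hence (2.2) gives, for each $\varepsilon>0$ and all small $s$,
$$v_s=0\ \text{ on }\{|g_h|>\varepsilon\},\qquad g_{h+sk}=g_h=0\ \text{ on }\{r^a+\varepsilon<u_h<r^b-\varepsilon\}.$$
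The first relation shows that $v\in C_h$. Moreover, $(g_{h+sk}-g_h)/s-Dg(u_h,h)(v_s,k)\to0$ uniformly. So the second relation and (2.6) give, as $s\to0$ and then $\varepsilon\to0$,
$$\mathcal B_h(v,w)=-\Lambda_h(k,w)\quad\text{for all } w\in L^2(F_h).$$
For such $w$ we have $v+\tau w\in C_h$ for every real $\tau$. By (3.3), $\mathcal B_h(v,w)^2\le\mathcal B_h(v,v)\,\mathcal B_h(w,w)$. The bound on $v$ completes the proof. □

We call a measurable set $S$ *regular* if $F\subset S\subset E$ and if (3.2) holds for the reference forms $\mathcal B,\Lambda$, with the same $M$, for all $k\in\mathcal D$ and $w\in L^2(S)$. The set $F$ is regular. Our aim is to find large regular sets.

By **(L)**, $(v,w)_*=\int_E\mathcal H_{uu}vw$ is an equivalent inner product on $L^2(E)$. Define $\mathcal T:L^2(E)\to L^2(E)$ and $\mathcal R:\mathcal D\to L^2(E)$ by
$$\mathcal Tv=\frac{a_uq_v-\mathcal H_{uy}z_v}{\mathcal H_{uu}},\qquad \mathcal Rk=\frac{a_uq^k-\mathcal H_{uy}z^k}{\mathcal H_{uu}}\qquad\text{on }E .$$
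For $v,w\in L^2(E)$ we have
$$\mathcal B(v,w)=(v-\mathcal Tv,w)_*,\qquad \Lambda(k,w)=-(\mathcal Rk,w)_* . \tag{3.4}$$
The operator $\mathcal T$ is compact, and it is self-adjoint for $(\cdot,\cdot)_*$.

On $B$, put $\varsigma=1$ where $u_0=r^a$ and $\varsigma=-1$ where $u_0=r^b$. For $\sigma\in L^2(E)$ let
$$S(\sigma)=F\cup\{(x,t)\in B\mid \varsigma\sigma>0\},\qquad \Pi\sigma=1_{S(\sigma)}\,\sigma .$$

LEMMA **3.2** *Let $P\subset\mathcal D$ be the convex hull of finitely many points. There is a continuous map $\sigma:P\to L^2(E)$ such that, for each $k\in P$, the set $S(\sigma(k))$ is regular and*
$$\sigma(k)=\mathcal T\,\Pi\sigma(k)+\mathcal Rk . \tag{3.5}$$ ◇

**Proof** For small $s>0$ and $k\in P$ put
$$\sigma_s(k)=\frac{a_u(p_{sk}-p_0)-\mathcal H_{uy}(y_{sk}-y_0)}{s\,\mathcal H_{uu}}\quad\text{on }E .$$
By **(LB)**, the difference quotients of $y$ and $p$ are bounded and Lipschitz in $k$ with values in $W(0,T)$, uniformly in $s$. By the Arzelà–Ascoli theorem, along a sequence $s\downarrow0$ the maps $\sigma_s$ converge uniformly to a continuous map $\sigma:P\to L^2(E)$.

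Fix $k$, and pass to a subsequence along which $\sigma_s(k)\to\sigma(k)$ a.e. Put $v_s=(u_{sk}-u_0)/s$. Taylor's formula gives $g_{sk}=s\,\mathcal H_{uu}(v_s-\sigma_s(k))+O(s^2)$, uniformly on $E$. Thus (2.2) can be written as
$$v_s=\operatorname{Proj}_{[(r^a-u_0)/s,\ (r^b-u_0)/s]}\big(\sigma_s(k)+O(s)\big)\quad\text{on }E .$$
At almost every point outside $E$ we have $v_s=0$ for small $s$. Hence $v_s\to\Pi\sigma(k)$ a.e. and, by boundedness, in $L^2(Q)$. The differentiability of $(y,p)$ now yields (3.5).

Almost every point of $S(\sigma(k))$ belongs to $F_{sk}$ for all small $s$ of the subsequence. On $F$ this follows from $u_{sk}\to u_0$. On the remaining part it follows from $u_{sk}\to u_0$ together with $\varsigma v_s\to\varsigma\sigma(k)>0$. Given $w\in L^2(S(\sigma(k)))$, we therefore have $1_{F_{sk}}w\to w$ in $L^2$. Apply (3.2) to $1_{F_{sk}}w$ and use (3.1). □

## 4 Unique continuation and approximation for accessory problems

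In this section **(TD)** is assumed as well. We need the following special case of the global Carleman inequality of Fursikov and Imanuvilov [9]; see [10] for Lipschitz coefficients.

THEOREM **4.1** *Let $D$ be a bounded connected $C^2$ domain on which $A$ is uniformly elliptic with symmetric $C^1(\bar D)$ coefficients. Let $\omega\subset D$ be open and nonempty, and let $I=(t_1,t_2)$. There is a positive $\eta\in C^2(\bar D)$, attaining its maximum exactly on $\partial D$, such that for $\Phi=\eta(x)/((t-t_1)(t_2-t))$ and all large $s$*
$$s\int_{D\times I}e^{-2s\Phi}f^2\le C\int_{D\times I}e^{-2s\Phi}\,|\pm f_t+Af|^2 .$$
*Here $f\in L^2(I;H_0^1(D))$ is any function which vanishes on $\omega\times I$ and satisfies $\pm f_t+Af\in L^2(D\times I)$.* ◇

The same weight serves for both signs, since it is invariant under reversal of time. Put
$$Z=\{(x,t)\in Q\mid a_u=\mathcal H_{uy}=0\}.$$

LEMMA **4.2** *Let $\mathcal C\subset[0,T]$ be closed and nowhere dense, and let $\theta$ be measurable with $1_F\le\theta\le1_E$. Suppose that $w\in L^2(E)$ satisfies*
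$$w=\theta\,\mathcal Tw\ \text{ outside }\Omega\times\mathcal C,\qquad \Lambda(k,w)=0\ \text{ for all }k\in\mathcal D .$$
*Then $z_w=q_w=0$. In particular, $\mathcal Tw=0$, and $w=0$ outside $Z$.* ◇

**Proof** Write $z=z_w$ and $q=q_w$. By (2.5),
$$z=q=0\quad\text{on } O\setminus(\bar\Omega\times\mathcal C). \tag{4.1}$$
For $t\notin\mathcal C$ we have $|w|\le C(|z|+|q|)$, so that
$$|z_t+Az|+|-q_t+Aq|\le C(|z|+|q|). \tag{4.2}$$

Let $t_*\in\mathcal I\setminus\mathcal C$. There is an interval $I$, centered at $t_*$ and disjoint from $\mathcal C$, such that $O$ contains an open cylinder $\omega\times I\subset Q$ or a relatively open cylinder $\Gamma_0\times I\subset\Sigma$. In the first case put $D=\Omega$.

In the second case, enlarge $\Omega$ slightly across $\Gamma_0$ to a $C^2$ domain $D$ with $D\cap\Gamma\subset\Gamma_0$ and $\omega:=D\setminus\bar\Omega\neq\emptyset$, and extend the coefficients of $A$. By (4.1) and the boundary conditions in (2.3), the traces and conormal derivatives of $z,q$ vanish on $\Gamma_0\times I$. Their extensions by zero therefore belong to $L^2(I;H^1(D))$ and satisfy (4.2) in $D\times I$.

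Let $c<\max\eta$, and choose $\zeta\in C_c^\infty(D)$ equal to one on $\{\eta\le c\}$. Apply Theorem 4.1 to $\zeta z$ and $\zeta q$, and add the inequalities. The commutator terms belong to $L^2$ and are supported where $\Phi\ge4c/|I|^2$. Using (4.2), we get
$$(s-C)\int_{D\times I} e^{-2s\Phi}\zeta^2(z^2+q^2)\le C'e^{-8sc/|I|^2}.$$
Letting $s\to\infty$, we find $z=q=0$ on $\{\Phi<4c/|I|^2\}$. This is a neighborhood of $\{\eta<c\}\times\{t_*\}$. Since $c$ and $t_*$ are arbitrary, $z=q=0$ on $\Omega\times(\mathcal I\setminus\mathcal C)$.

The open set $\mathcal I\setminus\mathcal C$ is dense in $[0,T]$, and $z,q\in C([0,T];L^2(\Omega))$. Hence $z=q=0$ in $Q$. Equations (2.3) then give $a_uw=\mathcal H_{uy}w=0$. □

LEMMA **4.3** *There is $\gamma_0>0$ such that $\mathcal B(w,w)\ge\gamma_0\|w\|_*^2$ for every regular set $S$ and every $w\in L^2(S)$.* ◇

**Proof** Otherwise there are regular sets $S_n$ and $w_n\in L^2(S_n)$ with $\|w_n\|_*=1$ and $\mathcal B(w_n,w_n)\to0$. The form $\mathcal B$ is nonnegative on $L^2(S_n)$. So the Cauchy–Schwarz inequality and (3.4) give
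$$\|w_n-1_{S_n}\mathcal Tw_n\|_*\to0. \tag{4.3}$$
Along a subsequence, $w_n\rightharpoonup w$ in $L^2$ and $1_{S_n}\to\theta$ weakly\* in $L^\infty$. Then $\mathcal Tw_n\to\mathcal Tw$ strongly, and $w=\theta\,\mathcal Tw$. By regularity, $\Lambda(k,w)=0$ for all $k\in\mathcal D$. Lemma 4.2, with $\mathcal C=\emptyset$, gives $\mathcal Tw=0$. Now (4.3) implies $w_n\to0$ strongly, which is a contradiction. □

Put $c_0=1+\|\mathcal T\|/\gamma_0$, and let $\Theta$ be the set of all measurable $\theta$ with $1_F\le\theta\le1_E$ such that
$$\|\sigma\|_*\le c_0\,\|\sigma-\mathcal T(\theta\sigma)\|_*\quad\text{for all }\sigma\in L^2(E).$$
Since $\mathcal T$ is compact, $\Theta$ is weakly\* closed. We regard it as a compact metric space in the weak\* topology. By the Fredholm alternative, $I-\mathcal T\theta$ has an inverse of norm at most $c_0$ for each $\theta\in\Theta$. Moreover,
$$1_F\le\theta\le1_S\ \text{ with }S\text{ regular}\quad\Longrightarrow\quad\theta\in\Theta. \tag{4.4}$$
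Indeed, put $v=\theta\sigma$ and $f=\sigma-\mathcal Tv$. Since $v^2\le v\sigma$, Lemma 4.3 gives $\gamma_0\|v\|_*^2\le(v-\mathcal Tv,v)_*\le(f,v)_*$. Hence $\|\sigma\|_*=\|f+\mathcal Tv\|_*\le c_0\|f\|_*$.

LEMMA **4.4** *Let $\mathcal C\subset[0,T]$ be closed and nowhere dense, let $K=(B\setminus Z)\cap(\Omega\times\mathcal C)$, and let $\varepsilon>0$. There are $k_1,\dots,k_n\in\mathcal D$ and a continuous map $\hat k:\Theta\to\operatorname{conv}\{k_1,\dots,k_n\}$ such that*
$$\|(I-\mathcal T\theta)^{-1}\mathcal R\hat k(\theta)-\varsigma\|_{L^2(K)}<\varepsilon\quad\text{for all }\theta\in\Theta. \tag{4.5}$$ ◇

**Proof** Fix $\theta\in\Theta$. We first show that the restrictions of $(I-\mathcal T\theta)^{-1}\mathcal Rk$, $k\in\mathcal D$, are dense in $L^2(K)$. Let $f\in L^2(K)$ be orthogonal to them for $(\cdot,\cdot)_*$, and put $w=(I-\theta\mathcal T)^{-1}f$. Then $w=\theta\,\mathcal Tw+f$, and (3.4) gives $\Lambda(k,w)=0$ for all $k$. By Lemma 4.2, $f=w$ and $w=0$ outside $Z$. Hence $f=0$.

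Next, $\sigma_\theta=(I-\mathcal T\theta)^{-1}\mathcal Rk$ is strongly continuous in $\theta\in\Theta$ for fixed $k$. This follows from the compactness of $\mathcal T$ and the identity
$$\sigma_{\theta'}-\sigma_\theta=(I-\mathcal T\theta')^{-1}\,\mathcal T\big((\theta'-\theta)\sigma_\theta\big).$$
Thus $\Theta$ has a finite open cover such that, on the $i$-th set, the inequality in (4.5) holds with a fixed $k_i$. Take a subordinate continuous partition of unity $(\zeta_i)$ and put $\hat k=\sum\zeta_ik_i$. Since (4.5) is a convex condition on $k$, this map has the required property. □

## 5 Lipschitz stability under localized perturbations: necessity

We can now release the weakly active constraints.

PROPOSITION **5.1** *Assume (A1)–(A4),* **(L)**, **(TD)** *and* **(LB)**. *Then there are regular sets $S$ for which $|(B\setminus Z)\setminus S|$ is arbitrarily small.* ◇

**Proof** Let $\varepsilon>0$. Choose a closed nowhere dense set $\mathcal C$ with $|[0,T]\setminus\mathcal C|<\varepsilon$. Take $K$, $\hat k$ and $P=\operatorname{conv}\{k_i\}$ from Lemma 4.4, and then $\sigma:P\to L^2(E)$ from Lemma 3.2. For $k\in P$ define
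$$\theta(k)=1\ \text{ on }F,\qquad \theta(k)=\min\{1,(\varsigma\sigma(k))_+/\varepsilon\}\ \text{ on }B .$$
Then $1_F\le\theta(k)\le1_{S(\sigma(k))}$, so $\theta(k)\in\Theta$ by (4.4). The map $k\mapsto\theta(k)$ is continuous, and
$$|\Pi\sigma(k)-\theta(k)\sigma(k)|\le\varepsilon\quad\text{a.e.} \tag{5.1}$$

By Brouwer's theorem there is $k^*\in P$ with $k^*=\hat k(\theta(k^*))$. Write $\sigma^*=\sigma(k^*)$ and $\theta^*=\theta(k^*)$. Equation (3.5) becomes
$$(I-\mathcal T\theta^*)\sigma^*=\mathcal R\hat k(\theta^*)+\mathcal T(\Pi\sigma^*-\theta^*\sigma^*).$$
By (4.5) and (5.1), $\|\sigma^*-\varsigma\|_{L^2(K)}\le C\varepsilon$. The constant is independent of $\varepsilon$ and $\mathcal C$, because $c_0$ is.

On $K\setminus S(\sigma^*)$ we have $\varsigma\sigma^*\le0$, and hence $|\sigma^*-\varsigma|\ge1$. The regular set $S(\sigma^*)$ therefore satisfies
$$|(B\setminus Z)\setminus S(\sigma^*)|\le|\Omega|\,\varepsilon+C^2\varepsilon^2. \qquad\square$$

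THEOREM **5.2** *If (A1)–(A4),* **(L)** *and* **(TD)** *hold, then* **(LB)**, **(AC)** *and* **(LC)** *are equivalent.* ◇

**Proof** By Theorem 2.1, **(AC)** implies **(LC)**, which clearly implies **(LB)**. Assume **(LB)**. Lemma 4.3 and Proposition 5.1 give, by approximation,
$$\mathcal B(w,w)\ge\gamma_0\|w\|_*^2\quad\text{for } w\in L^2(F\cup(B\setminus Z)).$$
If $w'\in L^2(B\cap Z)$, then $z_{w'}=q_{w'}=0$, so that $\mathcal B(w+w',w+w')=\mathcal B(w,w)+\|w'\|_*^2$. Hence $\mathcal B$ is coercive on $L^2(E)$.

It remains to pass from $E$ to $E^\alpha$. The operator $\mathcal Kv=\mathcal H_{uy}z_v-a_uq_v$ is compact in $L^2(Q)$, and $|E^\alpha\setminus E|\to0$ as $\alpha\to0$. Therefore $\|1_{E^\alpha\setminus E}\,\mathcal K\|\to0$. For $v'\in L^2(E)$ and $v''\in L^2(E^\alpha\setminus E)$ we have
$$\mathcal B(v'+v'',v'+v'')=\mathcal B(v',v')+\int_Q\mathcal H_{uu}(v'')^2+\int_Qv''\,\mathcal K(2v'+v'').$$
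In view of **(L)**, condition **(AC)** holds for small $\alpha$. □

In some cases a single distributed perturbation suffices, either in the source or in the cost.

COROLLARY **5.3** *Let $O_\Sigma=\emptyset$. Theorem 5.2 remains true if $\mathcal D$ is reduced*

*(i) to the component $h^4$ alone, provided that $\mathcal H_{uy}=0$ and $\mathcal H_{yy}\ne0$ a.e. in $O_Q$; or*

*(ii) to the component $h^1$ alone, provided that $a_u\ne0$ and $r^a<u_0<r^b$ a.e. in $O_Q$.* ◇

**Proof** The presence of both components was used only to obtain (4.1). In case (i), (2.5) gives $q=0$ in $O_Q$. The second equation in (2.3) then gives $\mathcal H_{yy}z=0$ there.

In case (ii), (2.5) gives $z=0$ in $O_Q$, and the first equation in (2.3) gives $w=0$ there. Since $\theta=1$ on $F$, we get $a_uq/\mathcal H_{uu}=\mathcal Tw=0$ on $O_Q\setminus(\Omega\times\mathcal C)$. □

REMARK **5.4** Condition **(L)** cannot be omitted. For $a=b=0$, $\psi=u^4$ and $-r^a=r^b=1$, the branch $u_h=0$ satisfies **(LB)**, while $\mathcal B=0$. ◇

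At least for Neumann conditions, **(TD)** is needed only because of the weakly active set.

PROPOSITION **5.5** *Assume (A1)–(A4),* **(L)**, *$b=0$ and $|B|=0$. Then* **(LB)** *implies* **(AC)** *for every nonempty $O$.* ◇

**Proof** The set $E=F$ is regular. By the proofs of Lemma 4.3 and Theorem 5.2, it suffices to establish Lemma 4.2 for $\mathcal C=\emptyset$. The Carleman argument still shows that $W=(z,q)$ vanishes on a time interval. We continue with a convexity estimate of Agmon–Nirenberg type [1].

By maximal regularity and (4.2), $W$ is a strong solution of $\|W'+\mathbf AW\|\le C\|W\|$. Here $\mathbf A=\operatorname{diag}(A,-A)$, with Neumann conditions, is self-adjoint in $L^2(\Omega)^2$. For $V$ compactly supported in time, expanding the square in terms of $e^{s(t-T)^2}V$ gives
$$2s\int e^{2s(t-T)^2}\|V\|^2dt\le\int e^{2s(t-T)^2}\|V'+\mathbf AV\|^2dt .$$
Apply this to $W$, starting in the interval where it vanishes and cutting it off near $T$. As $s\to\infty$, we find $W=0$ at all later times. Earlier times are treated in the same way, with $t^2$ in place of $(t-T)^2$. □

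## 6 Lipschitz stability under localized perturbations: sharpness

During an unperturbed time interval, the sign of the adjoint state may no longer be steered as in Proposition 5.1. Proposition 6.2 makes this precise. Its proof uses a version of the complex analytic lemma of Donnelly and Fefferman [6, Section 5], which we prove in the form needed.

LEMMA **6.1** *Let $G$ be holomorphic in $\{|z_j|<4\}\subset\mathbb C^n$, with $|G|\le1$ and $\max_{[-1,1]^n}|G|\ge e^{-d}$. For $0<r\le1$ and $L>0$,*
$$\Big|\Big\{x\in[-1,1]^n\ \Big|\ \max_{|\zeta_j|\le r}|G(x+\zeta)|>e^L|G(x)|\Big\}\Big|\le C_n\,\frac{rd}{L}.$$ ◇

**Proof** First let $U\le0$ be subharmonic in the disc $|z|<4$, with $d_U=\inf_{[-1,1]}|U|<\infty$. We claim that
$$\int_{-1}^1|U|\le Cd_U,\qquad \Big|\Big\{x\in[-1,1]\ \Big|\ \sup_{|\zeta|\le r}U(x+\zeta)>U(x)+L\Big\}\Big|\le C\,\frac{rd_U}{L}. \tag{6.1}$$
By the Riesz representation and Harnack's inequality,
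$$U(z)=V(z)+\int\log|z-\xi|\,d\mathfrak m(\xi)\qquad\text{for }|z|\le2 .$$
Here $\mathfrak m\ge0$ is supported in $|\xi|\le3$ and has mass at most $Cd_U$, and $|V|+|\nabla V|\le Cd_U$. This gives the first bound.

Put $\xi'=\xi+ir$ if $\operatorname{Im}\xi\ge0$, and $\xi'=\xi-ir$ otherwise. For real $x$ and $|\zeta|\le r$,
$$\log\Big|1+\frac{\zeta}{x-\xi}\Big|\le\operatorname{Re}\frac{\zeta}{x-\xi'}+\Psi\Big(\frac{|x-\xi|}{r}\Big),$$
where $\Psi(s)=2-\log s$ for $s<1$ and $\Psi(s)=2s^{-2}$ for $s\ge1$. Indeed, $|x-\xi'|\ge\max\{r,|x-\xi|\}$, and in the second range one uses $\log|1+w|\le\operatorname{Re}w+|w|^2/2$. Consequently,
$$\sup_{|\zeta|\le r}U(x+\zeta)-U(x)\le Crd_U+r\Big|\int\frac{d\mathfrak m(\xi)}{x-\xi'}\Big|+\int\Psi\Big(\frac{|x-\xi|}r\Big)d\mathfrak m(\xi).$$
The last term has $L^1(\mathbb R)$-norm at most $Crd_U$. The middle term is bounded by $\pi r(f+|\tilde f|)$, where $f\ge0$ is a mixture of Poisson kernels with $\|f\|_1\le Cd_U$, and $\tilde f$ is its Hilbert transform. Kolmogorov's weak type inequality proves (6.1).

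Now let $U=\log|G|$. The first bound in (6.1), applied to one variable after another, gives $\int_{[-1,1]^n}|U|\le Cd$. Let $U_j(z)$ be the maximum of $U(z+\zeta)$ over $|\zeta_1|,\dots,|\zeta_j|\le r$, the other components of $\zeta$ being zero. Then $U=U_0\le U_{j-1}\le0$, and $U_{j-1}$ is subharmonic in $z_j$. The second bound in (6.1), applied on almost every line in the $j$-th direction, and Fubini's theorem give
$$|\{x\in[-1,1]^n\mid U_j>U_{j-1}+L/n\}|\le Crd/L .$$
It remains to sum over $j$. □

Let $0=\mu_0<\mu_1\le\dots$ be the Neumann eigenvalues of $-\Delta$ in $\Omega$, with orthonormal eigenfunctions $\varphi_j$. We use the spectral inequality of Jerison and Lebeau [11], proved for our class of domains in [2, Theorem 1]. It states that, for each nonempty open $\omega\subset\Omega$,
$$\|f\|_{L^2(\Omega)}\le Ce^{C\sqrt\mu}\,\|f\|_{L^2(\omega)}\quad\text{for all } f\in\operatorname{span}\{\varphi_j\mid\mu_j\le\mu\}. \tag{6.2}$$

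PROPOSITION **6.2** *Let $\Omega$ be as in (A1), and let $\tau>0$. There is $\kappa>0$ such that every solution $\phi\in C([0,\tau];L^2(\Omega))$ of $\phi_t=\Delta\phi$, $\partial_\nu\phi=0$, with $\int_\Omega\phi\,dx\le0$, satisfies*
$$|\{(x,t)\in\Omega\times(0,\tau)\mid\phi(x,t)\le0\}|\ge\kappa .$$ ◇

**Proof** Suppose that $|\{\phi_n\le0\}|\to0$ for a sequence of such solutions. We may assume that $\phi_n\ne0$. By logarithmic convexity, the functions
$$\lambda_n(t)=\frac{\|\nabla\phi_n(t)\|_2^2}{\|\phi_n(t)\|_2^2}=-\frac d{dt}\log\|\phi_n(t)\|_2$$
are nonincreasing. If $\lambda_n(\tau/2)$ had a bounded subsequence, the normalized functions $\phi_n(\tau/2)$ would have an $L^2$-accumulation point $f$, with $\|f\|_2=1$ and $\int f\le0$. Moreover, $e^{t\Delta}f\ge0$ for $0<t<\tau/2$, and hence $f\ge0$. This is impossible. Therefore $\lambda_n(\tau/2)\to\infty$.

*Step 1. Choice of a time.* The nonnegative functions
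$$m_n(t)=(\lambda_n^{-1/4})'(t)+|\{x\mid\phi_n(x,t)\le0\}|$$
tend to zero in $L^1(0,\tau/2)$. By the Hardy–Littlewood maximal inequality, there are $t_n\in(\tau/8,3\tau/8)$ and $\varepsilon_n\to0$ with
$$\int_{t_n-r}^{t_n+r}m_n\,dt\le\varepsilon_nr\quad\text{for }0<r<\tau/8 . \tag{6.3}$$
Put $\lambda=\lambda_n(t_n)\to\infty$ and $\delta=\lambda^{-3/8}$. Normalize $\phi_n(t_n)=\sum c_j\varphi_j$ by $\sum c_j^2=1$. All constants below are independent of $n$.

For $|s|\le5\delta$ and large $n$, (6.3) gives $|\lambda_n(t_n+s)^{-1/4}-\lambda^{-1/4}|\le\delta$. Hence $|\lambda_n(t_n+s)-\lambda|\le C\lambda^{7/8}$, and integration yields $e^{\lambda s}\|\phi_n(t_n+s)\|_2\le e^{C\sqrt\lambda}$. Taking $s=\pm5\delta$, we obtain
$$\sum_jc_j^2\,e^{10\delta|\mu_j-\lambda|}\le e^{C\sqrt\lambda}. \tag{6.4}$$

*Step 2. Holomorphic extension.* Fix $x^*\in\Omega$. For a small $\varrho>0$, depending only on $\Omega$ and $x^*$, put
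$$G_n(x,s)=e^{\lambda\delta s}\phi_n(x^*+\varrho x,\,t_n+\delta s)=\sum_jc_je^{-\delta s(\mu_j-\lambda)}\varphi_j(x^*+\varrho x).$$
We use the usual harmonic lifting (see [12]). For complex $|s|<4$, the function
$$\sum_jc_je^{-\delta s(\mu_j-\lambda)}\varphi_j(x)\cosh(\sqrt{\mu_j}\,x_{N+1})$$
is harmonic in $\Omega\times(-1,1)$. Since $\sqrt{\mu_j}\le\sqrt\lambda+\delta|\mu_j-\lambda|$, the series converges in $L^2$, uniformly in $s$, and by (6.4) its norm is at most $e^{C\sqrt\lambda}$.

Harmonic functions in $\Omega\times(-1,1)$ extend holomorphically to a fixed complex neighborhood of $(x^*,0)$, where they are bounded by a constant times their $L^2$-norm. So, for small $\varrho$, the function $G_n$ is holomorphic in the polydisc of radius 4 in $\mathbb C^{N+1}$, and $|G_n|\le e^{C\sqrt\lambda}$ there.

On the other hand, (6.4) gives $\sum_{\mu_j>2\lambda}c_j^2\le\exp(C\sqrt\lambda-10\lambda^{5/8})$. Applying (6.2) to the remaining part of $\phi_n(t_n)$, we find
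$$\max_{[-1,1]^{N+1}}|G_n|\ge e^{-C\sqrt\lambda}.$$

*Step 3. Rescaling.* Choose $R$ such that the first Dirichlet eigenvalue $\lambda_R$ of the ball $\{|\xi|<R\}\subset\mathbb R^N$ is less than one. For $X\in[-\frac12,\frac12]^{N+1}$ with $G_n(X)\ne0$, put
$$f_{n,X}(\xi,s)=\frac{1}{|G_n(X)|}\,G_n\Big(X+\frac{(\xi,s)}{\varrho\sqrt\lambda}\Big).$$
Apply Lemma 6.1 to $e^{-C\sqrt\lambda}G_n$, with $d=O(\sqrt\lambda)$ and $r=2R/(\varrho\sqrt\lambda)$. It gives a fixed $L$ such that, for a set of $X$ of measure at least $1/2$, we have $|f_{n,X}|\le e^L$ on the polydisc of radius $2R$.

By (6.3), $|\{G_n\le0\}\cap[-1,1]^{N+1}|\to0$. By Fubini's theorem, we can thus choose $X_n$ in the above set so that $f_n=f_{n,X_n}$ satisfies $|\{f_n\le0\}\cap(-2R,2R)^{N+1}|\to0$. The heat equation becomes
$$\Delta_\xi f_n+f_n=\varrho\,\lambda^{-1/8}\,\partial_sf_n .$$
By Montel's theorem, a subsequence converges locally uniformly, together with all derivatives. The restriction $f$ of the limit to $s=0$ satisfies
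$$\Delta f+f=0,\qquad f\ge0,\qquad f(0)=1\qquad\text{in }(-2R,2R)^N.$$
Testing with the positive first Dirichlet eigenfunction $\varphi$ of the ball gives $0<\int f\varphi\le\lambda_R\int f\varphi$. This contradicts $\lambda_R<1$. □

THEOREM **6.3** *Let $A=-\Delta$, let $\Omega$ be as in (A1), and let $I\subset(0,T)$ be a nonempty open interval. There are linear-quadratic data satisfying (A2)–(A4) and* **(L)** *with the following properties.*

*(i) The form $\mathcal B$ takes negative values on $L^2(E)$, so that* **(AC)** *fails.*

*(ii) For every $h\in H$ which vanishes for $t\in I$, and every $\chi\in C(\bar\Omega)$, problem $(\mathrm P_h)$ has exactly one stationary control. It is the global solution, and it is a globally Lipschitz function of $(h,\chi)$ with values in $L^\infty(Q)$.* ◇

**Proof** Write $I=(t_0,t_0+4\tau)$ and $Q_i=\Omega\times(t_0+(i-1)\tau,\,t_0+i\tau)$ for $i=1,\dots,4$. Put
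$$\beta=1_{Q_1}-1_{Q_2},\qquad a=-\beta u,\qquad b=0,\qquad \psi=\tfrac12u^2-\tfrac c2\,1_{Q_4}\,y^2,\qquad r^a=0,\quad r^b=1,$$
with reference initial state $\chi=0$. The constant $c>0$ will be chosen below. Condition **(L)** holds, since $\mathcal H_{uu}=1$.

Define $\mathcal S:L^2(Q)\to L^2(Q_4)$ by $\mathcal Sv=z_v|_{Q_4}$. On the $j$-th spatial mode this is an operator of rank one, with squared norm
$$\vartheta_j=\int_0^{2\tau}e^{-2\mu_jt}dt\int_\tau^{2\tau}e^{-2\mu_jt}dt .$$
We have $\vartheta_0>\vartheta_1\ge\vartheta_2\ge\dots$ and $\mathcal S^*\mathcal S\beta=\vartheta_0\beta$. Hence
$$\|\mathcal Sv\|_2^2\le\vartheta_1\|v\|_2^2+(\vartheta_0-\vartheta_1)\,\frac{(v,\beta)^2}{\|\beta\|_2^2}.$$
Let $\kappa\le|Q_1|$ be the constant of Proposition 6.2. If $v$ vanishes on a subset of $Q_1\cup Q_2$ of measure $\kappa$, then $(v,\beta)^2\le(\|\beta\|_2^2-\kappa)\|v\|_2^2$. So, for every set $S$ with $|(Q_1\cup Q_2)\setminus S|\ge\kappa$,
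$$\|\mathcal S1_S\mathcal S^*\|\le\vartheta_*:=\vartheta_0-\frac{(\vartheta_0-\vartheta_1)\kappa}{\|\beta\|_2^2}<\vartheta_0 . \tag{6.5}$$
Choose $c$ such that $c\vartheta_*<1<c\vartheta_0$.

Let $y^h$ be the state for $u=0$ and the data $(h^4,h^5,\chi)$. Let $p^h$ solve the backward heat equation with source $h^1$, Neumann data $h^2$ and $p^h(T)=0$. For $Y\in L^2(Q_4)$ put
$$U(Y)=c\,\mathcal S^*Y-\beta p^h-h^3,\qquad \mathcal F(Y)=\mathcal S\operatorname{Proj}_{[0,1]}U(Y)+y^h|_{Q_4}.$$
By (2.2), the stationary controls are exactly the functions $\operatorname{Proj}_{[0,1]}U(Y)$ with $Y=\mathcal F(Y)$.

Since $h$ vanishes for $t\in I$, on $Q_1\cup Q_2$ we have $U(Y)=\beta\phi$, where $\phi$ solves the homogeneous backward Neumann heat equation for $t_0<t<t_0+2\tau$. The mean value of $\phi$ is constant in time. If it is nonpositive, apply Proposition 6.2, with time reversed, to $\phi$ on $Q_1$. Otherwise apply it to $-\phi$ on $Q_2$. In either case,
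$$|\{U(Y)\le0\}\cap(Q_1\cup Q_2)|\ge\kappa\quad\text{for every }Y. \tag{6.6}$$

Given $Y_0,Y_1$, put $S_s=\{0<U(Y_0+s(Y_1-Y_0))<1\}$. Then
$$\mathcal F(Y_1)-\mathcal F(Y_0)=c\int_0^1\mathcal S1_{S_s}\mathcal S^*(Y_1-Y_0)\,ds .$$
By (6.5) and (6.6), $\mathcal F$ is a contraction with constant $c\vartheta_*$, independently of $(h,\chi)$. Its unique fixed point is therefore Lipschitz in $(h,\chi)$ with values in $L^2(Q_4)$.

The cylinder $Q_4$ is separated in time from the support of $\beta$, so $\mathcal S^*$ is bounded from $L^2(Q_4)$ into $L^\infty(Q)$. Hence the stationary control is Lipschitz with values in $L^\infty(Q)$. A global solution exists, because $\mathcal S$ is compact and the feasible set is weakly compact in $L^2(Q)$. It must be the stationary control, which proves (ii).

For $h=0$ and $\chi=0$, the solution is $u_0=0$, with $y_0=p_0=0$. Thus $E=Q$, and $\mathcal B(\beta,\beta)=(1-c\vartheta_0)\|\beta\|_2^2<0$. This proves (i). □

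By Theorem 5.2, the problem just constructed has no Lipschitz branch through $u_0$ once $h^2$ and $h^5$ may vary on $\Gamma_0\times(0,T)$, however small the open patch $\Gamma_0$ is. We conclude with the answer to the question raised in the introduction.

THEOREM **6.4** *Let (A1) hold. Then* **(TD)** *is sufficient for the following property of the set $O$:*

**(N)** *for all data and reference solutions satisfying (A2)–(A4) and* **(L)**, *condition* **(LB)** *implies* **(AC)**.

*If $A=-\Delta$, then* **(TD)** *is also necessary for* **(N)**. ◇

**Proof** Sufficiency is Theorem 5.2. If **(TD)** fails, all elements of $\mathcal D$ vanish on a common open time interval. The problem of Theorem 6.3 for this interval satisfies **(L)** and **(LB)**, but not **(AC)**. □
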